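# The intrinsic metric of noisy Lindbladian ensembles is Euclidean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random Lindbladian ensemble is built by choosing a metric and a measure on a space of coupling constants. We ask which metric the dynamics itself induces on that space. Duhamel's formula bounds the diamond distance between two evolutions by the $\ell_1$ distance between their couplings, and for closed systems this cannot be improved. We prove that any constant rate of single-qubit depolarizing noise replaces $\ell_1$ by $\ell_2$. The perturbation may be adversarial and need not lie in the span of the noise. The bound is uniform in the number $N$ of qubits for two-body generators and loses a factor $\log^kN$ for $k$-body generators. It rests on a dimension-free Harnack inequality for interacting quantum Markov semigroups. On bounded-degree graphs at short constant times we prove a matching lower bound. It follows that learning a noisy two-body evolution to diamond distance $\varepsilon$ takes $\Theta(N/\varepsilon^2)$ uses, where earlier bounds gave $\widetilde O(N^2/\varepsilon^2)$. We also find the radius at which noisy spherical ensembles become hard to learn from statistical queries, with no Porter–Thomas assumption.

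## I. Introduction

How small local errors accumulate is a basic question about many-body dynamics. If each of $N$ couplings is wrong by $\eta$, Duhamel's formula bounds the change in the evolution by $O(N\eta t)$. A uniform field acting on a GHZ state attains this bound. Better estimates are known for local observables [CLMP15] and for random errors that cancel [CTP24]. They do not control the diamond distance under a fixed, systematic error.

Quantum metrology shows that noise can help. Gates of full Kraus rank can be simulated by classical randomness, which turns $N$ into $\sqrt N$ [DKG12]. In continuous time, the corresponding bounds need the perturbation to lie in a span determined by the jump operators [DCS17, ZZPJ18]. Outside such spans, fast control achieves Heisenberg scaling, or even vanishing error in finite time [CY19, SLPH26]. Under single-qubit noise, a three-body Hamiltonian term already violates the span conditions, as does a correlated jump switched on from rate zero. An improved bound for these perturbations must use the fact that the noise acts for a finite time, during which the interactions spread it through the system.

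The same issue arises in learning theory. The couplings of a bounded-degree Lindbladian can be learned to accuracy $\eta$ from $\widetilde O(\eta^{-2}\log N)$ experiments [ACG+26, LTW26, MBSR26]. Converting this to diamond distance by Duhamel's formula costs $\widetilde O(N^2/\varepsilon^2)$ experiments [MBSR26]. Cheng and Bao [CB26] use the same formula to obtain Lipschitz constants for their metric-measure ensembles, and it leads them to place $M$ couplings on a sphere of radius of order $M^{-1/2}$. Their hardness result for output distributions then assumes that these distributions stay a constant distance from their mean. Deciding this requires knowing the true distance between two members of the ensemble.

This work determines that distance. Our contributions are as follows.

1. **A Harnack inequality.** After noisy evolution for a constant time, applying a Pauli operator to one qubit raises the probability $p$ of any event to at most $O(p\log^2(e/p))$. The event may be global and the input arbitrary.

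2. **Errors add in quadrature.** The diamond distance between two noisy evolutions is controlled by the Euclidean norm of the per-qubit errors. No lattice, degree bound, mixing assumption or span condition is needed.

3. **A matching lower bound.** On bounded-degree graphs, one fixed experiment with product inputs and product measurements detects the Euclidean distance.

4. **Consequences for learning.** We obtain the optimal sample complexity of learning noisy two-body evolutions, and unconditional statistical-query hardness for spherical ensembles of constant radius. At the radius used in [CB26], the same ensembles collapse to a point.

Section II summarizes the results and Section III discusses their limits. Section IV collects standard tools. Sections V–VII prove the Harnack inequality, the upper bound and the lower bound. Section VIII contains the applications.

## II. Summary of results

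### A. Setup

Consider $N$ qubits. Let $\mathcal R_i(\rho)=\frac14\sum_{\sigma\in\{I,X,Y,Z\}}\sigma_i\rho\sigma_i$ be the channel that completely depolarizes qubit $i$.

**Definition 1 (Terms and profiles).** A *term on* $S\subseteq[N]$ is a linear superoperator $\mathcal K$ that acts only on the qubits in $S$ and satisfies $\operatorname{Tr}\circ\,\mathcal K=0$. An *$m$-local decomposition* is a sum $\mathcal X=\sum_{|S|\le m}\mathcal X_S$ of terms. Its *profile* is the vector $\delta\in\mathbb R^N$ with
$$\delta_i=\sum_{S\ni i}\|\mathcal X_S\|_\diamond .$$

**Definition 2 (Noisy local Lindbladians).** Let $k\ge2$ and $0<\gamma\le1$. The class $\mathfrak C_k(\gamma)$ consists of those $\mathcal L$ such that

1. $\mathcal L$ has a $k$-local decomposition whose profile is at most $1$ at every qubit;
2. $\mathcal L-\gamma\sum_i(\mathcal R_i-\mathrm{id})$ is a GKSL generator.

The class is convex. The first condition fixes the unit of time. The second holds whenever every qubit undergoes dephasing, excitation and relaxation at rates bounded below by a suitable constant. The remaining dynamics may be non-unital and much stronger than the noise.

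**Definition 3 (Bounded degree and the Euclidean norm).** Let $\mathsf E$ be a hypergraph whose edges have at most $k$ qubits, with every qubit in at least one and at most $D$ edges. The class $\mathfrak C_{\mathsf E}(\gamma)$ is defined like $\mathfrak C_k(\gamma)$, with every term supported inside an edge. Expand a sum of such terms in Pauli strings as $\mathcal X(\rho)=\sum_{P,Q}\chi_{P,Q}(\mathcal X)\,P\rho Q$, and set
$$\|\mathcal X\|_2^2=\sum_{(P,Q)\ne(I,I)}|\chi_{P,Q}(\mathcal X)|^2 .$$

**Definition 4 (Product interface).** Prepare each qubit in a uniformly random Pauli eigenstate, apply $e^{t\mathcal L}$, and measure each qubit in a uniformly random Pauli basis. We write $\mathsf P_{\mathcal L}$ for the distribution of the full record.

### B. The induced metric

Write $d_\diamond(E,E')=\frac12\|E-E'\|_\diamond$, and put
$$\ell_n=\begin{cases}1,&k=2,\\ \log^k(enN),&k\ge3.\end{cases}$$

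**Theorem (Errors add in quadrature, informal).** *Let $\mathcal L,\mathcal L'\in\mathfrak C_k(\gamma)$, and let $\delta$ be a profile of their difference. For $t$ bounded away from zero,*
$$d_\diamond(e^{t\mathcal L},e^{t\mathcal L'})\lesssim(\sqrt t+\ell_1)\,\|\delta\|_2 .$$

Duhamel's bound is $t\|\delta\|_1$. For two-body generators and a uniform error $\eta$, the estimate $N\eta t$ therefore improves to $\eta\sqrt{Nt}$. Theorem 2 is the precise version, and it also covers adaptive experiments.

**Theorem (The induced metric is Euclidean, informal).** *On $\mathfrak C_{\mathsf E}(\gamma)$, at a small constant time,*
$$\min\{1,\|\mathcal L-\mathcal L'\|_2\}\lesssim d_{\rm TV}(\mathsf P_{\mathcal L},\mathsf P_{\mathcal L'})\le d_\diamond(e^{t\mathcal L},e^{t\mathcal L'})\lesssim\ell_1\min\{1,\|\mathcal L-\mathcal L'\|_2\}.$$

This is Corollary 2. For two-body generators it shows that the best entangled single-use test beats the product interface by at most a constant factor.

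### C. Learning complexity

**Theorem (Learning noisy two-body dynamics, informal).** *Let $k=2$ and fix a small constant time.*

1. *Learning the channels generated by $\mathfrak C_{\mathsf E}(\gamma)$ to diamond distance $\varepsilon$ takes $\Theta(N/\varepsilon^2)$ uses.*
2. *A nondegenerate spherical ensemble in this class, with $M$ parameters and radius $R\le1$, has diameter $\Theta(R)$. Learning it to accuracy $cR$ takes $\exp(\Omega(M\tau^2/R^2))$ statistical queries of tolerance $\tau$, up to a constant factor.*

The precise statements, including general $k$, are Theorems 4 and 5.

## III. Discussion and outlook

The upper bound combines two facts. First, noise that keeps testing every qubit limits the total squared sensitivity of a bounded observable to single-qubit operations. Second, the response to a many-body perturbation is a sum of such sensitivities, evaluated in states where a few neighbouring qubits have been flipped. The Harnack inequality says that the noise produces those flips often enough for the first fact to apply.

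For the ensembles of [CB26], the conclusion depends on the radius. Suppose that their spin chain is built around a noisy nearest-neighbour reference generator. At their radius, the open-system Porter–Thomas assumption is false for every input and measurement, and the channel is learned to constant accuracy without queries. At constant radius, their intended exponential lower bounds hold with no such assumption.

Several questions remain open. We do not know whether the polylogarithmic factor is necessary for $k\ge3$. In our proof it comes entirely from the start of each evolution, before the noise has acted on a possibly encoded input. We have not optimized the dependence on $\gamma$, nor analysed the running time of the estimator in Theorem 4. That theorem also assumes on-site noise and a known graph, which [LTW26, MBSR26] do not need. Finally, the generator must be constant during each use of the channel, because the proof uses analyticity in time.

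## IV. Preliminaries

### A. Conventions

States and observables may involve a finite-dimensional ancilla, on which the generators act trivially. Logarithms are natural, and $\bar s=\min\{s,1\}$. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the ancilla.

Let $\Phi=|\Phi\rangle\langle\Phi|$ be the state of $N$ Bell pairs shared between the system and a reference. Since $\chi_{P,Q}(\mathcal K)=\langle\Phi|P\,\mathcal K(\Phi)\,Q|\Phi\rangle$, every superoperator satisfies
$$|\chi_{P,Q}(\mathcal K)|\le\|\mathcal K\|_\diamond. \tag{1}$$

### B. Commutators and polynomials

The first part of the next lemma is the usual nested-commutator estimate; see [AKL16], and [WZW+26] for Lindbladians.

**Lemma 1 (Growth under commutators).** *Let $\mathcal L\in\mathfrak C_k(\gamma)$ and $\mathcal X=\sum_{|S|\le m}\mathcal X_S$, where $\mathcal X_S$ acts only on $S$.*

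1. *The commutator $[\mathcal L,\mathcal X]$ is a sum of superoperators, each acting on at most $m+k-1$ qubits, whose diamond norms sum to at most $2m\sum_S\|\mathcal X_S\|_\diamond$.*
2. *If the $\mathcal X_S$ are terms with profile $\delta$, then $[\mathcal L,\mathcal X]$ has an $(m+k-1)$-local decomposition whose profile satisfies $\|\delta'\|_2\le2(m+k)\|\delta\|_2$.*

*Proof.* Use the pieces $[\mathcal L_T,\mathcal X_S]$ with $T\cap S\neq\emptyset$, assigned to the sets $S\cup T$. For each $S$, the norms of the relevant $\mathcal L_T$ sum to at most $m$. This proves the first claim.

A commutator of terms is a term. Treating the cases $i\in S$ and $i\in T$ separately gives
$$\delta_i'\le2m\delta_i+2\sum_jJ_{ij}\delta_j,\qquad J_{ij}=\sum_{T\ni i,j}\|\mathcal L_T\|_\diamond .$$
The matrix $J$ is symmetric and nonnegative with row sums at most $k$, so its operator norm is at most $k$. ∎

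**Lemma 2 (Nikolskii inequality).** *A real polynomial $g$ of degree less than $r$ satisfies*
$$\max_{[0,h]}|g|\le\frac{4r^2}{h}\int_0^h|g| .$$

*Proof.* Let $G$ be the maximum. Markov's polynomial inequality gives $|g'|\le2r^2G/h$ on $[0,h]$. On one side of a maximizer, the graph of $|g|$ therefore lies above a triangle of height $G$ and base $h/(2r^2)$. ∎

### C. The dissipation budget

For Hermitian $A$ and $\sigma\in\{X,Y,Z\}$, define the Hermitian operator $B_{i,\sigma}=\mathrm i[\sigma_i,A]$, and set
$$\mathcal E_i(A,\rho)=\sum_\sigma\operatorname{Tr}[\rho B_{i,\sigma}^2],\qquad\mathcal E=\sum_i\mathcal E_i .$$
The next lemma is the standard semigroup interpolation [BGL14], applied to Lindblad's dissipation function [Lin76].

**Lemma 3 (Dissipation budget).** *Let $\mathcal L\in\mathfrak C_k(\gamma)$, $\rho_s=e^{s\mathcal L}(\rho)$ and $A_s=e^{(t-s)\mathcal L^\dagger}(A)$. Then*
$$\frac\gamma4\int_0^t\mathcal E(A_s,\rho_s)\,ds\le V,\qquad V:=\operatorname{Tr}[\rho_tA_t^2]-\operatorname{Tr}[\rho_0A_0^2].$$

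*Proof.* If $L_\mu$ are jump operators for $\mathcal L$, then
$$\frac d{ds}\operatorname{Tr}[\rho_sA_s^2]=\operatorname{Tr}\big[\rho_s\big(\mathcal L^\dagger(A_s^2)-\{A_s,\mathcal L^\dagger(A_s)\}\big)\big]=\sum_\mu\operatorname{Tr}\big[\rho_s[A_s,L_\mu]^\dagger[A_s,L_\mu]\big].$$
By Definition 2, we may take the operators $\frac{\sqrt\gamma}2\sigma_i$ to be among the $L_\mu$. Discard the other summands and integrate. ∎

## V. A dimension-free Harnack inequality

### A. Probabilities under local Pauli operations

The following theorem is a quantum counterpart of shift Harnack inequalities for diffusions [Wan14] and of the finite-energy property in percolation [NS81]. Polynomial approximation in time was used for learning Lindbladians in [SMD+24]. Here we apply it to the time of the last noise event on one qubit.

**Theorem 1 (Harnack inequality).** *Let $\mathcal L\in\mathfrak C_k(\gamma)$, let $\rho$ be any state, and put $\rho_s=e^{s\mathcal L}(\rho)$ for $s>0$. Let $0\le\Pi\le I$ and $p=\operatorname{Tr}[\Pi\rho_s]$. Every Pauli string $P$ of weight at most $m$ satisfies*
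$$\operatorname{Tr}[\Pi P\rho_sP]\le2p\left(\frac{140k}{\gamma\bar s}\log^2\frac ep\right)^m,$$
*where the right side is read as $0$ when $p=0$.*

*Proof. Step 1: The last noise event.* Fix a qubit $i$ and let $\mathcal L_0=\mathcal L-\gamma\mathcal R_i$. Since $\mathcal L_0+\gamma\,\mathrm{id}$ is GKSL, $e^{u\mathcal L_0}$ is $e^{-\gamma u}$ times a channel. Duhamel's formula reads
$$e^{s\mathcal L}=e^{s\mathcal L_0}+\gamma\int_0^se^{u\mathcal L_0}\mathcal R_i\,e^{(s-u)\mathcal L}\,du .$$
Define $f(u)=\operatorname{Tr}[\Pi\,e^{u\mathcal L_0}\mathcal R_ie^{(s-u)\mathcal L}(\rho)]$. All the maps involved are completely positive, so
$$f\ge0,\qquad\gamma\int_0^sf\le p,\qquad f(0)=\operatorname{Tr}[\Pi\,\mathcal R_i(\rho_s)]. \tag{2}$$

*Step 2: Analyticity.* We have $f^{(j)}(u)=\operatorname{Tr}[\Pi\,e^{u\mathcal L_0}\mathcal X_je^{(s-u)\mathcal L}(\rho)]$, where
$$\mathcal X_0=\mathcal R_i,\qquad\mathcal X_{j+1}=[\mathcal L,\mathcal X_j]-\gamma\mathcal R_i\mathcal X_j .$$
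By induction, $\mathcal X_j$ is a sum of pieces on sets that contain $i$ and have size at most $k(j+1)$. By Lemma 1, passing to $\mathcal X_{j+1}$ multiplies their total norm by at most $2k(j+1)+1\le3k(j+1)$. Hence $|f^{(j)}|\le(3k)^jj!$ on $[0,s]$.

Put $h=\min\{s,1/(3ek)\}$. For any integer $r\ge1$, the Taylor polynomial $g$ of $f$ at $0$ of degree $r-1$ satisfies $|f-g|\le e^{-r}$ on $[0,h]$. Lemma 2 and (2) give
$$f(0)=g(0)\le\frac{4r^2}h\Big(\frac p\gamma+he^{-r}\Big)\le\frac{4r^2}{\gamma h}(p+e^{-r}).$$

*Step 3: Iteration.* Since $\sigma_i\rho_s\sigma_i\le4\mathcal R_i(\rho_s)$, we obtain
$$\operatorname{Tr}[\Pi\sigma_i\rho_s\sigma_i]+e^{-r}\le\frac{17r^2}{\gamma h}\big(\operatorname{Tr}[\Pi\rho_s]+e^{-r}\big).$$
This holds for every effect $\Pi$, and so for $P'\Pi P'$ with $P'$ any Pauli string. Adding the factors of $P$ one at a time yields
$$\operatorname{Tr}[\Pi P\rho_sP]\le\Big(\frac{17r^2}{\gamma h}\Big)^m(p+e^{-r}).$$
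We have $17/h\le140k/\bar s$. If $p>0$, choose $r=\lfloor\log(e/p)\rfloor$, so that $e^{-r}\le p$. If $p=0$, let $r\to\infty$. ∎

### B. From probabilities to linear response

The logarithm disappears when a first moment is compared with a second moment. Constants in this subsection depend only on $k$, $\gamma$ and $m$.

**Lemma 4 (Second-moment form).** *Let $\rho_s$ be as in Theorem 1, and let $P,Q$ be Pauli strings of weight at most $m$, where $m\ge1$. Every Hermitian $B$ satisfies*
$$|\operatorname{Tr}[BP\rho_sQ]|\le C\,\bar s^{-(2m+1)/4}\,(\operatorname{Tr}[B^2\rho_s])^{1/2}.$$

*Proof.* Write $B=|B|^{1/2}\operatorname{sgn}(B)|B|^{1/2}$. The Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}[BP\rho_sQ]|^2\le\operatorname{Tr}\big[|B|P\rho_sP\big]\operatorname{Tr}\big[|B|Q\rho_sQ\big],$$
so it suffices to bound each factor.

Let $v=\operatorname{Tr}[B^2\rho_s]$, and let $\Pi_x$ be the spectral projector of $|B|$ onto $(x,\infty)$. Chebyshev's inequality gives $\operatorname{Tr}[\Pi_x\rho_s]\le v/x^2$. Put $\beta=2m/(2m+1)\ge2/3$. Since $p\log^{2m}(e/p)\le Cp^\beta$ on $[0,1]$, Theorem 1 implies
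$$\operatorname{Tr}[\Pi_xP\rho_sP]\le\min\{1,(x_0/x)^{2\beta}\},\qquad x_0=C\,\bar s^{-(2m+1)/4}\sqrt v .$$
Integrating over $x>0$ gives $\operatorname{Tr}[|B|P\rho_sP]\le x_0\big(1+\frac1{2\beta-1}\big)\le4x_0$. The same holds for $Q$. ∎

**Lemma 5 (Dissipation controls response).** *Let $\rho_s$ be as in Theorem 1, and let $\mathcal X$ have an $m$-local decomposition with profile $\delta$. Every Hermitian $A$ satisfies*
$$|\operatorname{Tr}[A\,\mathcal X(\rho_s)]|\le C\,\bar s^{-(2m+1)/4}\,\|\delta\|_2\,\mathcal E(A,\rho_s)^{1/2}.$$

*Proof.* Let $\mathcal K$ be a term on $S=\{i_1,i_2,\dots\}$, and put $\mathcal R_S=\prod_{i\in S}\mathcal R_i$. Because $\mathcal K$ annihilates the trace, $\mathcal R_S\mathcal K=0$. Since $\mathcal R_S$ is self-adjoint, we may replace $A$ by $A-\mathcal R_S(A)$ in $\operatorname{Tr}[A\,\mathcal K(\rho_s)]$. Now
$$A-\mathcal R_S(A)=\sum_j\mathcal R_{i_1}\cdots\mathcal R_{i_{j-1}}\big(A-\mathcal R_{i_j}(A)\big),\qquad A-\mathcal R_i(A)=-\frac{\mathrm i}4\sum_\sigma\sigma_iB_{i,\sigma}.$$
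Expand $\mathcal K$ and the remaining depolarizing channels in Pauli strings. Then $\operatorname{Tr}[A\,\mathcal K(\rho_s)]$ is a combination of boundedly many quantities $\operatorname{Tr}[B_{i,\sigma}P\rho_sQ]$, with $i\in S$ and $P,Q$ supported in $S$. By (1), each coefficient has modulus at most $C\|\mathcal K\|_\diamond$. Lemma 4 gives
$$|\operatorname{Tr}[A\,\mathcal K(\rho_s)]|\le C\,\bar s^{-(2m+1)/4}\,\|\mathcal K\|_\diamond\sum_{i\in S}\mathcal E_i^{1/2}.$$
Sum over the terms of $\mathcal X$ and use $\sum_i\delta_i\mathcal E_i^{1/2}\le\|\delta\|_2\,\mathcal E^{1/2}$. ∎

## VI. Euclidean Lipschitz continuity of the evolution

### A. The upper bound

An *$n$-use experiment* starts from a fixed state of the system and an ancilla. It applies the unknown channel $n$ times, with arbitrary fixed joint channels before, between and after the uses. This includes parallel and adaptive strategies.

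**Theorem 2 (Errors add in quadrature).** *Let $\mathcal L,\mathcal L'\in\mathfrak C_k(\gamma)$, and let $\Delta=\mathcal L'-\mathcal L$ have a $k$-local decomposition with profile $\delta$. Let $\omega,\omega'$ be the final states of an $n$-use experiment run with $e^{t\mathcal L}$ and with $e^{t\mathcal L'}$. Then*
$$\|\omega-\omega'\|_1\le C\sqrt n\,(\sqrt t+\ell_n)\,\|\delta\|_2,$$
*where $C$ depends only on $k$, $\gamma$ and $\min\{t,1\}$. In particular,*
$$\|e^{t\mathcal L}-e^{t\mathcal L'}\|_\diamond\le C(\sqrt t+\ell_1)\|\delta\|_2 .$$

*Proof. Step 1: Interpolation.* The generators $\mathcal L_\alpha=\mathcal L+\alpha\Delta$, for $0\le\alpha\le1$, lie in $\mathfrak C_k(\gamma)$. Let $\omega_\alpha$ be the corresponding final state. It suffices to bound $\frac d{d\alpha}\operatorname{Tr}[O\omega_\alpha]$ for every $\alpha$ and every Hermitian $O$ with $\|O\|_\infty\le1$.

At time $s$ during the $j$-th use, let $\rho_s$ be the current state. Let $A_s$ be $O$ pulled back through the rest of the experiment, so that $\|A_s\|_\infty\le1$. Duhamel's formula gives
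$$\frac d{d\alpha}\operatorname{Tr}[O\omega_\alpha]=\sum_{j=1}^n\int_0^tF_j(s)\,ds,\qquad F_j(s)=\operatorname{Tr}[A_s\Delta(\rho_s)].$$

Let $V_j$ be the quantity in Lemma 3 for the $j$-th use. The second moment of the pulled-back observable always lies in $[0,1]$. It does not decrease across an intermediate channel $\mathcal C$, by the Kadison–Schwarz inequality $\mathcal C^\dagger(A)^2\le\mathcal C^\dagger(A^2)$. Hence
$$\sum_jV_j\le1,\qquad\sum_j\sqrt{V_j}\le\sqrt n. \tag{3}$$

*Step 2: Positive times.* Fix $j$, drop it from the notation, and write $\mathcal E(s)=\mathcal E(A_s,\rho_s)$. Put $h=\min\{t,1/(3ek)\}$. By Lemma 5,
$$|F(s)|\le C\,\bar s^{-(2k+1)/4}\,\|\delta\|_2\,\mathcal E(s)^{1/2}. \tag{4}$$
Cauchy–Schwarz and Lemma 3 give
$$\int_h^t|F|\le C\sqrt{tV}\,\|\delta\|_2. \tag{5}$$
The prefactor in (4) is not square integrable at zero, so $[0,h]$ needs a separate argument. We will use
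$$F^{(r)}(s)=(-1)^r\operatorname{Tr}\big[A_s\,(\operatorname{ad}_{\mathcal L_\alpha}^r\Delta)(\rho_s)\big]. \tag{6}$$

*Step 3: The initial interval for $k=2$.* The function $\psi(s)=\frac{s^2}2(1-\frac sh)^2$ and its derivative vanish at $0$ and $h$. Also, $1-\psi''(s)=\frac{6s}h(1-\frac sh)$. Two integrations by parts give
$$\int_0^hF=\int_0^h\frac{6s}h\Big(1-\frac sh\Big)F(s)\,ds+\int_0^h\psi(s)F''(s)\,ds .$$
By Lemma 1, $\operatorname{ad}_{\mathcal L_\alpha}^2\Delta$ has a $4$-local decomposition whose profile has norm at most $80\|\delta\|_2$. Lemma 5 therefore gives
$$|F''(s)|\le Cs^{-9/4}\|\delta\|_2\,\mathcal E(s)^{1/2},$$
while (4) has the prefactor $s^{-5/4}$. Both integrands are thus at most $Cs^{-1/4}\|\delta\|_2\,\mathcal E(s)^{1/2}$ in modulus. Since $s^{-1/4}$ is square integrable, Lemma 3 yields
$$\Big|\int_0^hF\Big|\le C\sqrt V\,\|\delta\|_2. \tag{7}$$

*Step 4: The initial interval for $k\ge3$.* Equation (6) and Lemma 1 give $|F^{(r)}|\le(2k)^rr!\,\|\delta\|_1$. Take $r=\lceil\log(enN)\rceil$, and let $g$ be the Taylor polynomial of the real function $F$ at $0$ of degree $r-1$. On $[0,h]$,
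$$|F-g|\le e^{-r}\sqrt N\,\|\delta\|_2\le\|\delta\|_2/n .$$
Let $s_0=h/(8r^2)$. Lemma 2 gives $\int_0^{s_0}|g|\le\frac12\int_0^h|g|$, that is, $\int_0^{s_0}|g|\le\int_{s_0}^h|g|$. Using (4) and Lemma 3 on $[s_0,h]$, we find
$$\int_0^h|F|\le2\int_{s_0}^h|F|+\frac{\|\delta\|_2}n\le\Big(Cs_0^{-(2k-1)/4}\sqrt V+\frac1n\Big)\|\delta\|_2. \tag{8}$$
Here $s_0^{-(2k-1)/4}\le Cr^k\le C\ell_n$.

Finally, add (5) to (7) or (8), sum over the $n$ uses, and apply (3). ∎

**Corollary 1 (Stationary states).** *Let $\mathcal L,\mathcal L',\delta$ be as in Theorem 2. Suppose that, for some $T\ge1$, the channel $e^{T\mathcal L}$ contracts the trace distance of every pair of states by at least one half. Then any stationary states $\pi$ of $\mathcal L$ and $\pi'$ of $\mathcal L'$ satisfy $\|\pi-\pi'\|_1\le C(\sqrt T+\ell_1)\|\delta\|_2$.*

*Proof.* Take trace norms in $\pi'-\pi=(e^{T\mathcal L'}-e^{T\mathcal L})(\pi')+e^{T\mathcal L}(\pi'-\pi)$. ∎

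### B. Role of the hypotheses

**Remark 1 (Dephasing is not enough).** Let $\mathcal L$ be pure $Z$ dephasing, and let $\Delta$ add an $X$ jump of rate $1/N$ on each qubit. Then $\|\delta\|_2=2/\sqrt N$. The state $|0^N\rangle$ is stationary under $\mathcal L$, but under $\mathcal L'$ its return probability tends to $e^{-t}$.

**Remark 2 (The effect is not infinitesimal).** Let $\mathcal L=\gamma\sum_i(\mathcal R_i-\mathrm{id})$ with $\gamma\le1/4$. Add an $XXX$ jump of rate $\eta=N^{-11/20}$ on each of $N/3$ disjoint triples, and evolve $|0^N\rangle$ for time $t=N^{-2/5}$. Under $\mathcal L$, some triple reads $111$ with probability $O(Nt^3)\to0$. Under $\mathcal L'$ this probability tends to one, because $N\eta t\to\infty$. Yet $\ell_1\|\delta\|_2\to0$. For $k\ge3$, the constant in Theorem 2 must therefore depend on $\min\{t,1\}$.

## VII. Separation of output distributions

For product Bernoulli measures, Kontorovich [Kon25] bounded total variation below by the Euclidean distance between the parameters. We prove an analogue for interacting dynamics. Step 2 below is Dobrushin's inductive argument [Dob96]. Inequality (10) is a Euclidean version of the Jacobian estimates in [HKT24, LTW26].

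### A. Local coordinates and their estimators

Let $\mathcal A$ be the set of pairs $a=(P,Q)\neq(I,I)$ whose joint support $S_a$ lies inside an edge of $\mathsf E$. Then $|\mathcal A|\le16^kDN$. The map
$$\mathcal D_a(\rho)=P\rho Q-\tfrac12\{QP,\rho\}$$
is a term on $S_a$ of diamond norm at most $2$.

Let $\mathcal X$ be a sum of terms supported inside edges. Trace annihilation means $\sum_{P,Q}\chi_{P,Q}(\mathcal X)\,QP=0$, and therefore $\mathcal X=\sum_{a\in\mathcal A}\chi_a(\mathcal X)\mathcal D_a$. Each qubit lies in at most $16^kD$ of the sets $S_a$. By Cauchy–Schwarz, the profile of this decomposition satisfies
$$\|\delta\|_2\le2\cdot4^k\sqrt{kD}\,\|\mathcal X\|_2. \tag{9}$$
For $\mathcal L\in\mathfrak C_{\mathsf E}(\gamma)$, inequality (1) gives $|\chi_a(\mathcal L)|\le1$.

The product interface is equivalent to measuring all $2N$ qubits of $e^{t\mathcal L}(\Phi)$ in random Pauli bases. Call this product POVM $\{M_x\}$.

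Let $\widehat S_a$ be the union of the edges meeting $S_a$. Put $O_a=Q\,\Phi_{\widehat S_a}P$, acting as the identity on the other Bell pairs. For $(P',Q')\in\mathcal A\cup\{(I,I)\}$, the number $\operatorname{Tr}[O_aP'\Phi Q']$ vanishes unless $(P',Q')$ agrees with $(P,Q)$ on $\widehat S_a$. In that case the edge containing $(P',Q')$ meets $S_a$, so the two pairs are equal. Hence
$$\operatorname{Tr}[O_a\mathcal X(\Phi)]=\chi_a(\mathcal X).$$

The single-qubit POVM is informationally complete. We may therefore write $O_a=\sum_xo_a(x)M_x$, where $o_a$ depends only on the outcomes in $\widehat S_a$ and $|o_a|\le b$ for some $b=b(k,D)$. We choose these functions so that $o_{(Q,P)}=\overline{o_{(P,Q)}}$. Let $\mu_a(\mathcal L)$ be the mean of $o_a$ under $\mathsf P_{\mathcal L}$.

### B. The lower bound

**Theorem 3 (Euclidean separation).** *There is $t_0=t_0(k,D)>0$ with the following property. For $0<t\le t_0$, $\mathcal L,\mathcal L'\in\mathfrak C_{\mathsf E}(\gamma)$ and $\Delta=\mathcal L'-\mathcal L$,*
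$$\|\mu(\mathcal L')-\mu(\mathcal L)\|_2\ge\frac t2\|\Delta\|_2, \tag{10}$$
$$d_{\rm TV}(\mathsf P_{\mathcal L},\mathsf P_{\mathcal L'})\ge\frac{t_0}{16}\min\{1,t\|\Delta\|_2\}. \tag{11}$$
*Both inequalities also hold for $\gamma=0$.*

*Proof. Step 1: A generating function.* For $z,w\in\mathbb C^{\mathcal A}$, define
$$\mathsf Z(z,w)=\sum_xe^{\sum_aw_ao_a(x)}\operatorname{Tr}\big[M_x\,e^{\sum_az_a\mathcal D_a}(\Phi)\big].$$
Trace annihilation gives $\mathsf Z(z,0)=1$. Join $a$ and $a'$ when $\widehat S_a\cap\widehat S_{a'}\ne\emptyset$. The resulting graph has degree at most some $d=d(k,D)$.

For $T\subseteq\mathcal A$, let $\mathsf Z_T$ be $\mathsf Z$ with the variables indexed outside $T$ set to zero. Let $\zeta(U)$ be the sum of those Taylor monomials of $\mathsf Z$ whose set of indices is exactly $U$. Then $\mathsf Z_T=\sum_{U\subseteq T}\zeta(U)$. The state and the POVM are products, so $\mathsf Z_T$ and $\zeta(U)$ factorize over connected components.

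Since $\sum_x|\operatorname{Tr}[M_xY]|\le\|Y\|_1$, the Taylor series is majorized by that of $\prod_ae^{b|w_a|+2|z_a|}$. On the polydisc of radius $\kappa$, therefore,
$$|\zeta(U)|\le\eta^{|U|},\qquad\eta=e^{(b+2)\kappa}-1 .$$
Fix $0<\kappa\le1$ so that $ed\,2^{d+1}\eta\le1/3$.

*Step 2: Absence of zeros.* We claim that on this polydisc $\mathsf Z_T\ne0$, and $|\mathsf Z_T/\mathsf Z_{T\setminus a}-1|\le1/2$ for all $a\in T$. We induct on $|T|$, starting from $\mathsf Z_\emptyset=1$. Let $\overline U$ denote $U$ together with its neighbours. Isolating the component of $a$ gives
$$\mathsf Z_T-\mathsf Z_{T\setminus a}=\sum_{\substack{a\in U\subseteq T\\U\text{ connected}}}\zeta(U)\,\mathsf Z_{T\setminus\overline U}.$$
By induction, $|\mathsf Z_{T\setminus\overline U}|\le2^{(d+1)|U|}|\mathsf Z_{T\setminus a}|$. At most $(ed)^m$ connected sets of size $m$ contain $a$. The relative change is thus at most $\sum_{m\ge1}3^{-m}=1/2$, which proves the claim.

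*Step 3: The Hessian.* Let $\Psi=\log\mathsf Z$ be the holomorphic branch with $\Psi(0)=0$, and let $H$ be its Hessian in $y=(z,w)$. A derivative of $\Psi$ in $z_a$ or $w_a$ equals the same derivative of $\log(\mathsf Z/\mathsf Z_{\mathcal A\setminus a})$. The latter function has modulus at most $1$. Cauchy's estimate therefore bounds each first derivative of $\Psi$ by $2/\kappa$ for $\|y\|_\infty\le\kappa/2$.

Apply Cauchy's estimate again, along an arbitrary direction of sup norm one. For $\|y\|_\infty\le\kappa/4$, it shows that each row of $H(y)$ has $\ell_1$ norm at most $8/\kappa^2$. Since $H$ is symmetric, its operator norm obeys the same bound. The Schwarz lemma then gives $\|H(y)-H(0)\|\le64\|y\|_\infty/\kappa^3$. With $t_0=\kappa^3/128$,
$$\|H(y)-H(0)\|\le\tfrac12\qquad\text{whenever }\|y\|_\infty\le t_0. \tag{12}$$

Put $z=t\chi(\mathcal L)$ and $z'=t\chi(\mathcal L')$, both of sup norm at most $t_0$. The mixed block $H_{wz}(0)$ has entries $\operatorname{Tr}[O_a\mathcal D_{a'}(\Phi)]$, so
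$$H_{wz}(0)(z'-z)=t\chi(\Delta). \tag{13}$$
Since $\mu(\mathcal L)=\nabla_w\Psi(z,0)$, integrating from $z$ to $z'$ and using (12) and (13) proves (10).

*Step 4: A bounded test function.* Assume $\Delta\neq0$, and set
$$\nu=\min\{1,t\|\Delta\|_2\},\qquad\lambda=\frac{t_0\nu}{t\|\Delta\|_2}\le t_0,\qquad w=\mathrm i\lambda\,\frac{\overline{\chi(\Delta)}}{\|\Delta\|_2}.$$
Because $\Delta$ preserves Hermiticity, $\chi_{Q,P}(\Delta)=\overline{\chi_{P,Q}(\Delta)}$. Thus $\sum_aw_ao_a(x)$ is purely imaginary, its exponential has modulus one, and
$$2\,d_{\rm TV}(\mathsf P_{\mathcal L},\mathsf P_{\mathcal L'})\ge|\mathsf Z(z,w)|\,|e^\xi-1|,\qquad\xi=\Psi(z',w)-\Psi(z,w).$$
The first-order term of $\Psi(z,w)$ in $w$ is imaginary. The remainder has modulus at most $4\lambda^2/\kappa^2\le1/2$. Hence $|\mathsf Z(z,w)|\ge1/2$.

Since $\Psi(\cdot,0)=0$, we also have
$$\xi=\int_0^1\!\!\int_0^1w^{\mathsf T}H_{wz}\big(z+u(z'-z),\,vw\big)(z'-z)\,du\,dv .$$
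By (12) and (13), $|\xi-\mathrm it_0\nu|\le t_0\nu/2$. In particular $|\xi|\le1/2$, so $|e^\xi-1|\ge|\xi|/2\ge t_0\nu/4$. This proves (11). ∎

From now on, $t\in(0,t_0]$ is fixed, and constants may depend on $k,D,\gamma,t$.

**Corollary 2 (The induced metric).** *All $\mathcal L,\mathcal L'\in\mathfrak C_{\mathsf E}(\gamma)$ satisfy*
$$c\min\{1,\|\mathcal L-\mathcal L'\|_2\}\le d_{\rm TV}(\mathsf P_{\mathcal L},\mathsf P_{\mathcal L'})\le d_\diamond(e^{t\mathcal L},e^{t\mathcal L'})\le C\ell_1\min\{1,\|\mathcal L-\mathcal L'\|_2\}.$$

*Proof.* The first inequality is (11), and the second is data processing. The third follows from Theorem 2, (9) and $d_\diamond\le1$. ∎

## VIII. Learning noisy Lindbladians: samples and statistical queries

### A. Sample complexity in diamond distance

**Theorem 4 (Linear sample complexity).** *Let $\gamma\le1/4$, and let $\varepsilon>0$ be below a sufficiently small constant. Consider learning $e^{t\mathcal L}$ to diamond distance $\varepsilon$ with probability at least $2/3$, for unknown $\mathcal L\in\mathfrak C_{\mathsf E}(\gamma)$.*

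1. *It suffices to take $O(\ell_1^2N/\varepsilon^2)$ samples from the product interface.*
2. *Every experiment needs $\Omega(N/\varepsilon^2)$ uses of the channel.*

*For $k=2$, the complexity is therefore $\Theta(N/\varepsilon^2)$.*

*Proof.* For the upper bound, let $\widehat\mu$ be the empirical mean of $(o_a)_{a\in\mathcal A}$ over $n$ samples. Then $\mathbb E\|\widehat\mu-\mu(\mathcal L)\|_2^2\le b^2|\mathcal A|/n$. Let $\widehat{\mathcal L}$ minimize $\|\mu(\cdot)-\widehat\mu\|_2$ over the compact set $\mathfrak C_{\mathsf E}(\gamma)$. By (10) and Markov's inequality, with probability at least $2/3$,
$$\|\widehat{\mathcal L}-\mathcal L\|_2\le\frac4t\|\widehat\mu-\mu(\mathcal L)\|_2\le C\sqrt{N/n}.$$
Corollary 2 gives the claim.

For the lower bound we use Assouad's method. For uniformly random $v\in\{0,1\}^N$, let
$$\mathcal L_v(\rho)=\sum_i\big[\gamma(\mathcal R_i(\rho)-\rho)+\eta v_i(Z_i\rho Z_i-\rho)\big],\qquad\eta=C_1\varepsilon/\sqrt N\le1/4 .$$
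These generators lie in both $\mathfrak C_{\mathsf E}(\gamma)$ and $\mathfrak C_2(\gamma)$. The norm $\|\mathcal L_v-\mathcal L_{v'}\|_2$ is $\eta$ times the square root of the Hamming distance. For large $C_1$ and small $\varepsilon$, (11) shows that strings differing in more than $N/10$ positions give channels more than $2\varepsilon$ apart.

Round the learner's output to the nearest channel in this family. The expected fraction of wrong bits is at most $\frac1{10}+\frac13=\frac{13}{30}$. Some bit is therefore guessed with error at most $\frac{13}{30}$. Hence two strings differing only in that bit give final states at trace distance at least $\frac2{15}$. Theorem 2 with $k=2$ bounds this distance by $C\sqrt n\,\eta$, so $n\ge cN/\varepsilon^2$. ∎

### B. Spherical ensembles

We use the spherical ensemble of [CB26], with the radius left free.

**Definition 5 (Noisy spherical ensemble).** Let $M\ge2$ and $0<R\le1$. For $\theta$ uniform on $S^{M-1}$, set
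$$\mathcal L(\theta)=\mathcal L_{\rm ref}+R\sum_{j=1}^M\theta_jG_j,\qquad E_\theta=e^{t\mathcal L(\theta)}.$$
We require that every $\mathcal L(\theta)$ lie in $\mathfrak C_{\mathsf E}(\gamma)$. We also require nondegeneracy: for some constant $K$ and all $x\in\mathbb R^M$,
$$K^{-1}\|x\|_2\le\Big\|\sum_jx_jG_j\Big\|_2\le K\|x\|_2 .$$

A statistical query (SQ) returns the mean of a chosen $[-1,1]$-valued function, to within a tolerance $\tau$. A quantum process statistical query (QPStat) returns $\operatorname{Tr}[OE_\theta(\rho)]$ to within $\tau$, for a chosen state $\rho$ and a chosen observable with $\|O\|_\infty\le1$. We allow ancillas. A learner must succeed against every valid oracle.

**Theorem 5 (Spread and unconditional hardness).** *For the ensemble of Definition 5, the following hold with constants that may also depend on $K$.*

1. *Every $\theta$ satisfies $d_\diamond(E_\theta,e^{t\mathcal L_{\rm ref}})\le C\ell_1R$.*
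2. *Every distribution $\mathsf Q$ satisfies $\Pr_\theta[d_{\rm TV}(\mathsf P_{\mathcal L(\theta)},\mathsf Q)\le cR]\le e^{-M/8}$.*
3. *Suppose that an algorithm learns $E_\theta$ from QPStat queries to diamond distance $cR$, or learns $\mathsf P_{\mathcal L(\theta)}$ from SQ queries to total variation distance $cR$. If it makes at most $q$ queries and succeeds with probability $\beta$ over $\theta$ and its own randomness, then*
$$q\ge\frac{\beta-e^{-M/8}}2\,\exp\!\Big(\frac{cM\tau^2}{\ell_1^2R^2}\Big).$$

*Proof.* By convexity, $\mathcal L_{\rm ref}\in\mathfrak C_{\mathsf E}(\gamma)$. Corollary 2 gives the first claim, and also
$$c_1R\|\theta-\theta'\|_2\le d_{\rm TV}(\mathsf P_{\mathcal L(\theta)},\mathsf P_{\mathcal L(\theta')})\le d_\diamond(E_\theta,E_{\theta'})\le C\ell_1R\|\theta-\theta'\|_2. \tag{14}$$

Consider the parameters whose distribution lies within $c_1R/2$ of a fixed $\mathsf Q$. By (14), they form a set of diameter at most $1$. Such a set lies in a cap $\{\theta:\langle\theta,\theta_0\rangle\ge1/2\}$, which has measure at most $e^{-M/8}$ [Bal97]. This proves the second claim. The same argument applies to a ball in diamond distance.

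For the third claim, we use the standard argument with a reference answer [Fel17, CB26]. Lévy's inequality [Led01] states that an $L$-Lipschitz function on $S^{M-1}$ deviates from its mean by $\tau$ with probability at most $2e^{-c_0M\tau^2/L^2}$, for a universal $c_0>0$. By (14), the exact answer to any query is Lipschitz in $\theta$ with $L=2C\ell_1R$.

Let the oracle return the ensemble mean whenever that is a valid answer, and the exact value otherwise. Fix the learner's randomness. On receiving only mean answers, it makes a fixed list of at most $q$ queries and outputs a fixed hypothesis. Success requires either that one of those mean answers is invalid or that this hypothesis is accurate. The probability of this is at most $2qe^{-c_0M\tau^2/L^2}+e^{-M/8}$. Averaging over the learner's randomness completes the proof. ∎

**Remark 3 (The spin chain of Cheng and Bao).** The chain in [CB26] uses the dissipators of $\sigma_i^z$, $\sigma_i^\pm$, $\sigma_i^+\sigma_{i+1}^-$ and $\sigma_i^z\sigma_{i+1}^z$. Each rate can be read from one or two Pauli coefficients, so these directions are nondegenerate. Take any nearest-neighbour reference generator of bounded strength that contains these dissipators at rates bounded below. After a rescaling of time, Definition 5 holds with $k=2$ for all radii up to a positive constant.

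At the radius $R\propto M^{-1/2}$ of [CB26], the ensemble has diamond diameter $O(M^{-1/2})$. By Theorem 2, this holds at every fixed time. The distance of the output distributions from their mean thus tends to zero for every interface, and the reference channel is already an accurate hypothesis. The QPStat lower bound of [CB26] therefore needs a separation hypothesis. Their amplitude-damping example does not contradict this: it has $\mathcal L_{\rm ref}=0$, and so has a negative rate whenever some $\theta_j<0$.

At constant radius and $t\le t_0$, Theorem 5 supplies the separation. Learning to a small constant accuracy at constant tolerance then takes $e^{\Omega(M)}$ queries in both models.
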